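# BBRv1's Random Probing Phase Concentrates Bandwidth on a Few Flows in a Synchronized Shallow-Buffer Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A BBRv1 flow repeatedly draws its probing phase from seven of the eight phases of its pacing cycle. The existing stability analysis averages over these phases and finds perfect fairness in shallow buffers. We keep the phases. Our fluid model has $N$ flows with equal round-trip times, synchronized `ProbeRTT` states and no minimum rate, which share a backlogged shallow-buffer link.

In this model, we classify all ways of drawing the phase independently at random, for any fixed time between draws. BBRv1's own distribution makes fairness collapse: outside any prescribed fraction of the time, Jain's index is $O(1/N)$ and the median flow has an exponentially small share. The same holds for every distribution outside an explicit finite family of *staircases*. Under a staircase, the long-run rescaled shares approach a Gamma law as $N\to\infty$, and Jain's index tends to an explicit constant strictly between 0 and 1.

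## 1 Introduction

A congestion-control algorithm is expected to treat identical flows alike. BBRv1 [1] supports this goal with randomization. A flow raises its rate in one of eight phases and lowers it in the next, and it redraws the position of this pulse whenever it leaves the `ProbeRTT` state. Only seven positions are eligible, because a flow never begins with the draining phase.

The effect of this lottery is not captured by existing analyses. In their fluid model of BBR, Scherrer et al. [2] replace the lottery by a fixed assignment. For their stability analysis, they also assume that the pulses of competing flows cancel, an assumption retained in later work [3]. They then prove that $N$ flows in a shallow buffer have a stable and perfectly fair equilibrium [2, Theorem 3]. However, this fairness is enforced only by the effect of a flow's own pulse on the link load, which is of relative order $1/N$. Even a slight imbalance among the other pulses outweighs it.

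In this paper, we therefore ask *which phase lotteries keep identical flows fair*. We restore the phases to the shallow-buffer model of [2], assuming equal round-trip times (RTTs), synchronized `ProbeRTT` states, a backlogged link and no minimum rate. Within this model, we contribute the following:

- We show that fixed phases lead to a staircase allocation from every initial state: consecutive phases obtain bandwidth in the ratio $1:2:3:\cdots$, unless all eight are occupied (Theorem 1).
- We prove that every lottery that is not itself a staircase concentrates the bandwidth on a number of flows that does not grow with $N$ (Theorem 2). BBRv1's lottery is of this kind, and its collapse persists if flows sample their delivery rate in all phases (Theorem 3).
- We determine the many-flow limit of the long-run allocation for every staircase lottery (Theorem 4). In particular, drawing from all eight phases, or from the four even phases, prevents the collapse.

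## 2 Phase-Resolved Fluid Model

### 2.1 Dynamics within an Epoch

We consider $N\ge2$ flows with equal RTT on a link of capacity $C$. Time consists of *periods* with phases $k\in\mathbb Z_8$. Flow $i$ has a bandwidth estimate $x_i>0$ and a probing phase $\phi_i$. It sends at rate $\frac54x_i$ in phase $\phi_i$, at $\frac34x_i$ in phase $\phi_i+1$, and at $x_i$ otherwise. We write

$$S=\sum_i x_i,\qquad p_i=\frac{x_i}S,\qquad P_k=\sum_{i:\phi_i=k}p_i,\qquad y_k=4+P_k-P_{k-1}\in[3,5].$$

Thus $p_i$ is flow $i$'s *share* of the traffic sent in a period, and the load in phase $k$ is $Sy_k/4$.

As in [2, Theorem 3], the congestion window is inactive and the link is backlogged, so capacity is divided in proportion to sending rates. At the end of a period, each flow adopts the delivery rate of its probing phase:

$$x_i\leftarrow 5Cp_i/y_{\phi_i}.\tag{1}$$

The reduced model of [2] has $4+p_i$ in place of $y_{\phi_i}$ and smooths the update in time.

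The two assumptions on the link are compatible. The window is inactive for buffers up to $3/5$ of the bandwidth-delay product (BDP). Since (1) gives $S\ge C$, a whole period never underloads the link, and consecutive phases within a period underload it by at most $1/4$ BDP. Hence, a full buffer larger than $1/2$ BDP never empties.

By (1), one period multiplies $p_i$ by $f_{\phi_i}(P)$ and maps $P$ to $F(P)$, where

$$f_k(P)=\frac{1/y_k}{\sum_lP_l/y_l},\qquad F_k(P)=P_kf_k(P).$$

### 2.2 The Phase Lottery

BBR flows are designed to enter `ProbeRTT` together [1, 3]. We call the $K\ge1$ periods between two such events an *epoch*. For an RTT of 40 ms, $K\approx31$. As in [2, §5.1], `ProbeRTT` leaves the estimates unchanged.

At the start of each epoch, the flows draw their phases independently from a *lottery* $\pi$, i.e., a distribution on $\mathbb Z_8$ whose support $O$ has at least two elements. BBRv1's lottery is uniform on $\{0,\dots,6\}$. The shares at the start of epoch $t$ then form a Markov chain:

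$$p_i(t+1)=p_i(t)\,\xi_{\phi_i(t)}(P(t)),\qquad \xi_k(P)=\prod_{r=0}^{K-1}f_k(F^r(P)).\tag{2}$$

We denote the $n$-th largest share by $p_{(n)}$. With $H=\sum_ip_i^2$, Jain's fairness index is $J=1/(NH)\in[1/N,1]$.

## 3 Theoretical Analysis

This section treats fixed phases first and then the two kinds of lotteries. All proofs are in Appendix A.

### 3.1 Fixed Phases

**Definition 1.** For nonempty $O\subsetneq\mathbb Z_8$, let $w_k=0$ for $k\notin O$ and $w_k=w_{k-1}+1$ for $k\in O$. For $O=\mathbb Z_8$, let all $w_k=1$. The *staircase* on $O$ is the distribution $s=w/W$, where $W=\sum_kw_k$.

**Theorem 1.** *Let the phases be fixed, and let $O$ be the set of occupied phases. From any positive estimates, $P$ converges under (1) to the staircase on $O$. If $O\ne\mathbb Z_8$, the sum of the estimates of the flows probing in phase $k$ converges to*

$$\frac{5Cw_k}{4W+1}.$$

The equilibrium $5C/(4N+1)$ of [2] is recovered if no two flows probe in equal or adjacent phases, which requires $N\le4$. In contrast, seven flows in seven consecutive phases converge to the ratio $1:2:\dots:7$, because each flow after the first probes while its predecessor drains.

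### 3.2 Lotteries That Collapse

Redrawing the phases might be expected to even out this advantage, but it compounds it. For a property $\mathcal E$ of the shares, let

$$\operatorname{fr}(\mathcal E)=\limsup_{T\to\infty}\tfrac1T\,\#\{t<T:\ p(t)\text{ satisfies }\mathcal E\}.$$

**Theorem 2.** *Consider the chain (2) for a lottery $\pi$ that is not a staircase. There are constants $B<\infty$ and $\rho<1$, depending only on $\pi$ and $K$, such that the following hold for all $N$ and all positive initial shares.*

*(a) Almost surely, $\operatorname{fr}(p_{(n)}\ge e^{-L})\le BL/n$ for all $n\le N$ and $L\ge1$.*

*(b) Almost surely, $\operatorname{fr}(J\ge M/N)\le B/M$ for all $M\ge1$, and $\limsup_T\frac1T\sum_{t<T}J(t)\le B\log N/N$.*

*(c) The probability that $J\ge B/N$ throughout the first $t$ epochs is at most $\sqrt N\rho^t$.*

*(d) For equal initial shares and fixed $t$, $J(t)\to\chi^{-t}$ in probability as $N\to\infty$, where $\chi=\sum_k\pi_k\xi_k(\pi)^2>1$.*

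Since $J\ge1/N$ always, part (b) says that Jain's index typically has the worst possible order. Part (a) describes the starvation. For fixed $\epsilon$ and large $N$, half of the flows have shares below $e^{-\epsilon N/(2B)}$ in all but an $\epsilon$-fraction of the epochs. By part (c), the collapse takes only $O(\log N)$ epochs with high probability.

Theorem 2 covers BBRv1, because the staircase on $\{0,\dots,6\}$ is $(1,\dots,7)/28$. Here Theorem 1 gives $\xi_k(\pi)\to(k+1)/4$ and thus $\chi\to5/4$ as $K\to\infty$. With many flows and long epochs, each of the first epochs therefore removes about a fifth of Jain's index.

Rule (1) follows [2] in sampling only the probing phase. A flow can occasionally measure a higher rate while a large competitor drains, but this does not prevent the collapse.

**Theorem 3.** *For BBRv1's lottery, Theorem 2 also holds if each flow adopts its maximum delivery rate over all eight phases, i.e., if (1) is replaced by*

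$$x_i\leftarrow Cp_ig_{\phi_i},\qquad g_k=\max\Big\{\frac5{y_k},\ \frac3{y_{k+1}},\ \max_{j\ne k,k+1}\frac4{y_j}\Big\},$$

*and $\xi$ is formed from $f_k=g_k/\sum_lP_lg_l$.*

### 3.3 Staircase Lotteries

We return to rule (1). A staircase lottery $\pi$ is a fixed point of $F$. Let $\mathcal T$ be the space of zero-sum vectors supported on $O$, with inner product $(v,v')_\pi=\sum_{k\in O}v_kv'_k/\pi_k$. Let $A:\mathcal T\to\mathcal T$ be the derivative of $F^K$ at $\pi$. Using the Frobenius norm of this inner product, define

$$J^*=1-\frac{\|I-A\|_{\mathrm F}^2}{2\operatorname{tr}(I-A)}.$$

**Theorem 4.** *Consider the chain (2) for a staircase lottery and fixed $K$. Then $0<J^*<1$. Let $\Gamma$ be the Gamma law with mean 1 and shape $J^*/(1-J^*)$, let $\nu(t)$ be the empirical distribution of the numbers $Np_i(t)$, and let $\operatorname{dist}$ be the Lévy distance. For arbitrary positive initial shares,*

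$$\lim_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\Big[\,|J(t)-J^*|+\operatorname{dist}(\nu(t),\Gamma)\Big]=0.$$

*Moreover, $J^*\to1/2$ as $K\to\infty$.*

Two staircases are especially simple. For both, the derivative of $F$ sends $\Delta_k$ to $\Delta_k-\pi_k(\Delta_k-\Delta_{k-1})/y_k(\pi)$.

- The uniform lottery on $\{0,2,4,6\}$ has $A=(16/17)^KI$, so
$$J^*=\tfrac12\big(1+(16/17)^K\big).$$
- For the uniform lottery on $\mathbb Z_8$, $A$ is normal with eigenvalues $\alpha_j=((31+\omega^j)/32)^K$, where $\omega$ is a primitive eighth root of unity. Hence,
$$J^*=\frac{\sum_{j=1}^7(1-|\alpha_j|^2)}{2\sum_{j=1}^7(1-\operatorname{Re}\alpha_j)}.$$

## 4 Insights and Discussion

### 4.1 Insights into the Phase Lottery

**Insight 1. One Missing Phase.** *In the model, long-run Jain fairness is typically of order $1/N$ if flows draw from seven phases, and of order 1 if they draw from eight.*

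With seven phases, the flows that probe first meet no draining predecessor, so the phases yield different multipliers. The logarithms of the shares then perform random walks with steps of constant size, against a restoring force of order $p_i$. A staircase removes the leading noise term. The remaining variance is of order $1/N$, which matches the restoring force and leaves a constant amount of unfairness.

**Insight 2. A Small Repair.** *In the model, drawing only even phases keeps the limiting Jain index above $1/2$ for every epoch length, and no flow begins with its draining phase.*

### 4.2 Limitations of the Model

Our results are theorems about a fluid model, and we have not validated them experimentally. The constant $B$ depends on $K$ and may be large. The unfairness concerns the allocation at a given time, and a starved flow may recover. However, a share grows by a factor of at most $5/3$ per period, so recovery from an exponentially small share takes $\Omega(N)$ periods.

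Real flows have a minimum window of four segments and a ten-round maximum filter, and they differ in RTT and timing. One kind of timing error is covered. If each phase is shifted independently according to a law $\mu$ on $\mathbb Z_8$, BBRv1's lottery becomes $\pi_k=(1-\mu_{k-7})/7$. This is a staircase only if $\mu$ is uniform, so Theorem 2 applies to every other $\mu$. Fractional shifts and drifting phases are not covered.

## 5 Related Work

The closest work is the model of Scherrer et al. [2], from which we take the pulse pattern and the delivery-rate rule. That model has since been tested on a larger platform [4], analyzed in competition with CUBIC [3], and extended to DualPI2 [5]. To our knowledge, the allocation induced by the phase lottery has not been analyzed before.

Spang et al. [6] use BBR's randomization to bound buffer needs, assuming almost fair flows. Known causes of unfairness within BBR include unequal RTTs [7] and non-congestive delay [8], both of which are absent here. Philip et al. [9] measured substantial unfairness among many BBR flows with equal RTT. Their setting differs from ours, and we do not claim to explain their data. Floyd and Jacobson [10] described phase effects at the level of packets.

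Concentration under multiplicative noise is known from models of wealth [11] and from rank-based diffusions [12]. Our count of close pairs is a discrete analogue of the balance between drifts and collision local times in the latter setting [13]. We also borrow relative entropy as a Lyapunov function from replicator dynamics [14], fractional moments from directed polymers [15], and synchronous coupling from mean-field theory [16]. The Gamma law of the stochastic logistic equation is classical [17].

## 6 Conclusion

We have classified the phase lotteries of a synchronized shallow-buffer model of BBRv1. Staircases yield a Gamma allocation with an explicit Jain index in the many-flow limit. All other lotteries, including the deployed one, concentrate the bandwidth on a few flows. No lottery attains the perfect fairness of the phase-averaged model. Natural next steps are to treat drifting phases and to test the geometric decay of Theorem 2(d) on an implementation.

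## References

[1] N. Cardwell, Y. Cheng, C. S. Gunn, S. Hassas Yeganeh, V. Jacobson. BBR: Congestion-based congestion control. *ACM Queue* 14(5), 2016.

[2] S. Scherrer, M. Legner, A. Perrig, S. Schmid. Model-based insights on the performance, fairness, and stability of BBR. *IMC*, 2022. arXiv:2208.10103.

[3] S. Scherrer, A. Perrig, S. Schmid. A control-theoretic perspective on BBR/CUBIC congestion-control competition. *Performance Evaluation* 171, 2026.

[4] F. B. Sarpkaya, A. Srivastava, F. Fund, S. Panwar. BBR's sharing behavior with CUBIC and Reno. arXiv:2505.07741.

[5] F. B. Sarpkaya, F. Fund, S. Panwar. When coupling backfires: BBR-induced L4S degradation under DualPI2. arXiv:2611.31634.

[6] B. Spang, S. Arslan, N. McKeown. Updating the theory of buffer sizing. arXiv:2109.11693.

[7] Y. Tao et al. Unraveling the RTT-fairness problem for BBR: A queueing model. *GLOBECOM*, 2018.

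[8] V. Arun, M. Alizadeh, H. Balakrishnan. Starvation in end-to-end congestion control. *SIGCOMM*, 2022.

[9] A. A. Philip, R. Ware, R. Athapathu, J. Sherry, V. Sekar. Revisiting TCP congestion control throughput models & fairness properties at scale. *IMC*, 2021.

[10] S. Floyd, V. Jacobson. On traffic phase effects in packet-switched gateways. *Internetworking* 3, 1992.

[11] J.-P. Bouchaud, M. Mézard. Wealth condensation in a simple model of economy. *Physica A* 282, 2000.

[12] S. Chatterjee, S. Pal. A phase transition behavior for Brownian motions interacting through their ranks. *Probab. Theory Relat. Fields* 147, 2010.

[13] A. Banner, R. Fernholz, I. Karatzas. Atlas models of equity markets. *Ann. Appl. Probab.* 15, 2005.

[14] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge, 1998.

[15] F. Comets. *Directed Polymers in Random Environments*. Springer, 2017.

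[16] A.-S. Sznitman. Topics in propagation of chaos. *Saint-Flour XIX*, Springer, 1991.

[17] B. Dennis, G. P. Patil. The gamma distribution and weighted multimodal gamma distributions as models of population abundance. *Math. Biosci.* 68, 1984.

[18] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

## A Analysis Proofs

Let $\Sigma$ be the simplex of distributions supported within $O$, and let $s$ be the staircase on $O$. Unmarked norms are Euclidean, and $e_k$ is a unit vector. The positive constants $B,c$ and those in $O(\cdot)$ depend only on $\pi$ and $K$, and may change between lines. We write $\mathrm E_p$ for the expectation over one epoch given the current state, and primes for values after that epoch.

### A.1 Proof of Theorem 1

**Lemma 1.** *For all $P\in\Sigma$, $\ \sum_ks_k\log f_k(P)\ge\|P-s\|^2/100$.*

*Proof.* Put $v=P-s$, $\delta_k=v_k-v_{k-1}$ and $\bar y=\sum_ks_ky_k\le5$. Summation around the cycle gives $v\cdot\delta=\frac12\|\delta\|^2$. Since $s_k-s_{k-1}$ is constant on $O$, we have $y_k-\bar y=(e_k-s)\cdot\delta$ for $k\in O$.

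Let $m=\max_kw_k$. Then $W\ge m(m+1)/2\ge5(m-2)$, because $(m-4)(m-5)\ge0$ for integers. For $k\in O$, it follows that

$$\|e_k-s\|^2=1-2s_k+\|s\|^2\le1+\frac{m-2}W\le\frac65.$$

By Jensen's inequality and $-\log x\ge1-x$,

$$\begin{aligned}\sum_ks_k\log f_k&\ge1-\sum_k\frac{P_k\bar y}{y_k}
=\frac1{\bar y}\Big[\sum_kP_k(y_k-\bar y)-\sum_k\frac{P_k(y_k-\bar y)^2}{y_k}\Big]\\
&\ge\frac15\Big[\frac12-\frac13\cdot\frac65\Big]\|\delta\|^2=\frac{\|\delta\|^2}{50}.\end{aligned}$$

Finally, $v$ has zero sum, so the spectral gap of the 8-cycle gives $\|\delta\|^2\ge(2-\sqrt2)\|v\|^2\ge\frac12\|v\|^2$. ∎

With fixed phases, $\sum_{k\in O}s_k\log P_k$ is nonpositive and grows by at least $\|P-s\|^2/100$ per period. Hence, $P\to s$. If $O\neq\mathbb Z_8$, then $y_k\to4+1/W$ on $O$, and (1) gives the stated limit. ∎

### A.2 Proof of Theorem 2

Let $\ell_k=\log\xi_k$ and $\operatorname{osc}(P)=\max_{k\in O}\ell_k(P)-\min_{k\in O}\ell_k(P)$. The proof uses only two properties:

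- **(P1)** Each $\ell_k$ is Lipschitz on $\Sigma$, and $\sum_kP_k\xi_k(P)=1$.
- **(P2)** $\operatorname{osc}(\pi)>0$, and $\mathrm E_p\operatorname{osc}(P)\ge c$ for all $N$ and $p$.

Property (P1) holds by construction and implies $\min_{k\in O}\ell_k\le0$. Applying Lemma 1 to each period gives

$$\operatorname{osc}(P)\ge\sum_ks_k\ell_k(P)\ge\|P-s\|^2/100.\tag{3}$$

As $\mathrm E_pP=\pi\ne s$, (P2) follows by convexity.

**One epoch.** Put $z_i=\log p_i$, $\zeta_i=z_i'-z_i=\ell_{\phi_i}(P)$, and $\lambda=\mathrm E_p\sum_k\pi_k\ell_k(P)$. Let $P^i$ be computed like $P$, but with an independent copy of $\phi_i$. It has the law of $P$, is independent of $\phi_i$, and lies within $\sqrt2p_i$ of $P$. Thus,

$$|\mathrm E_p\zeta_i-\lambda|\le Bp_i.\tag{4}$$

For $i\ne j$, define $P^{ij}$ by resampling both phases. Given $P^{ij}$, the phases $\phi_j$ and $\phi_i$ respectively maximize and minimize $\ell_k(P^{ij})$ with probability at least $\min_{k\in O}\pi_k^2$. By (P1) and (P2), there is a constant $c_0>0$ with

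$$\mathrm E_p(\zeta_j-\zeta_i)_+\ge2c_0-B(p_i+p_j).\tag{5}$$

Call two flows *close* if $|z_i-z_j|\le c_0$. For $z_i\ge z_j$, we have $\max(z_i',z_j')=z_i+\zeta_i+(\zeta_j-\zeta_i-(z_i-z_j))_+$. Therefore, (4) and (5) give

$$\mathrm E_p\max(z_i',z_j')\ge\max(z_i,z_j)+\lambda-B(p_i+p_j)+c_0\mathbf 1\{i,j\text{ close}\}.\tag{6}$$

**Lemma 2.** *Let $n\le N$, $L\ge1$ and $p_*>0$. Let $\mathcal E$ be the property that $p_{(n)}\ge p_*$ and that at least $n/2$ of the $n$ largest $z_i$ lie in an interval of length $L$. Almost surely, $\operatorname{fr}(\mathcal E)\le BL/n$ for all such $n,L,p_*$.*

*Proof.* Let $Q$ count the close pairs among the $n$ largest flows, and put

$$\Phi=\max_{|I|=n}\ \sum_{\{i,j\}\subseteq I}\max(z_i,z_j)\le0,$$

where the sum is over pairs of distinct flows. The $n$ largest flows attain this maximum. Keeping that set for one epoch and summing (6) yields

$$\mathrm E_p\Phi'-\Phi\ge\tbinom n2\lambda-Bn+c_0Q.$$

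The processes $\Phi$ and $z_i$ have bounded increments. By the strong law for martingales, almost surely,

$$c_0\sum_{t<T}Q(t)\le BnT-\tbinom n2\sum_{t<T}\lambda(t)+o(T),\tag{7}$$

$$z_i(T)\le\sum_{t<T}\lambda(t)+B\sum_{t<T}p_i(t)+o(T)\quad\text{for all }i.\tag{8}$$

Suppose that $\mathcal E$ holds at time $T$. Summing (8) over the $n$ flows that are largest at that time gives $n\log p_*\le n\sum_{t<T}\lambda(t)+BT+o(T)$. Inserting this into (7), we obtain

$$\sum_{t<T}Q(t)\le BnT+o(T)\quad\text{along the times }T\text{ at which }\mathcal E\text{ holds.}\tag{9}$$

Split the interval in $\mathcal E$ into $b=\lceil L/c_0\rceil$ equal parts. If $n<4b$, the lemma is trivial. Otherwise, $\mathcal E$ implies $Q\ge\frac n4(\frac n{2b}-1)\ge n^2/(16b)$ by convexity. If $\mathcal E$ holds finitely often, its frequency is zero. If not, applying (9) at its last occurrence before each time horizon gives $\operatorname{fr}(\mathcal E)\le Bb/n$. ∎

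**Part (a)** is Lemma 2 with $p_*=e^{-L}$ and the interval $[-L,0]$.

**Part (b).** We may assume $20\le M\le N$. Let $n_0=\lfloor M/10\rfloor$, and suppose that $J\ge M/N$, i.e., $H\le1/M$. Then $\sum_{r\le n_0}p_{(r)}\le\sqrt{n_0H}<1/3$, and so $p_{(n_0)}\ge2/(3N)$.

Let $\mathcal N=\{n_0,2n_0,4n_0,\dots\}\cap[1,N]$, and choose $n\in\mathcal N$ to maximize $n^2p_{(n)}$. If $n=n_0$, then

$$\sum_{r>n_0}p_{(r)}\le\sum_{m\in\mathcal N}mp_{(m)}\le2n_0p_{(n_0)}<2/3,$$

which contradicts $\sum_ip_i=1$. Hence, $n\ge2n_0$, $p_{(n)}\ge p_{(n/2)}/4$ and $p_{(n)}\ge2/(3N^3)$. The property of Lemma 2 thus holds for this $n$ with $L=\log4$. Summing over $\mathcal N$ gives $\operatorname{fr}(J\ge M/N)\le B/M$.

The bound on the time average follows from $NJ\le\sum_{0\le j\le\log_2N}2^{j+1}\mathbf 1\{NJ\ge2^j\}$.

**Part (c).** The numbers $\xi_k(\pi)$ have $\pi$-mean 1 and are not all equal, so $\rho_0=\sum_k\pi_k\sqrt{\xi_k(\pi)}<1$. Moreover,

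$$\mathrm E_p\|P-\pi\|^2=(1-\|\pi\|^2)H.\tag{10}$$

Let $V=\sum_i\sqrt{p_i}\in[1,\sqrt N]$. By (P1) and (10), $\mathrm E_pV'\le(\rho_0+B\sqrt H)V$. This is at most $\rho V$ for $\rho=(1+\rho_0)/2$ whenever $H\le h$, with $h>0$ a small constant. Iterating gives

$$\Pr\big(H(0),\dots,H(t-1)\le h\big)\le\mathbb E\big[V(t)\mathbf 1\{H(0),\dots,H(t-1)\le h\}\big]\le\sqrt N\rho^t.$$

**Part (d).** The multipliers are bounded, so $H(r)\to0$ for each $r\le t$. By (10), $P(r)\to\pi$ in probability. Hence, $Np_i(t)-\prod_{r<t}\xi_{\phi_i(r)}(\pi)\to0$ in probability, uniformly in $i$. These products are independent and identically distributed, so $NH(t)\to\chi^t$ by the law of large numbers. Finally, $\chi>1$ because $\xi(\pi)$ is not constant on $O$. ∎

### A.3 Proof of Theorem 3

Property (P1) is clear, so it suffices to verify (P2). Since $3/y_{k+1}\le1\le5/y_k$, the middle term of $g_k$ can be dropped. As $P_7=0$, we have $y_0=4+P_0$. We need three facts.

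1. *Always, $g_1/g_0\ge3/4$.* Indeed, $g_1\ge1$ and $g_0\le4/3$.
2. *If $P_1\le\frac85P_0$, then $g_1\ge g_0$.* Here $y_1\le y_0$, and $4y_1-5y_2\le9P_1-4P_0-4\le5P_1-8P_0\le0$. Thus $5/y_1$ dominates both $5/y_0$ and $4/y_2$. The other terms of $g_0$ also occur in $g_1$.
3. *If $P_0=\max_kP_k$, then $g_1/g_0\ge29/28$.* Here $g_1\ge5/4$, while $P_0\ge1/7$ gives $5/y_0\le35/29$. For $j\ne0,1$, we have $P_{j-1}\le1/2$ and so $4/y_j\le8/7<35/29$.

Suppose that an epoch starts with $P_0=\max_kP_k$. Let $R$ be the product of the ratios $g_1/g_0$ over the periods so far, so that $P_1/P_0\le R$ throughout. After one period, $R\ge29/28$ by fact 3. If $R\le8/5$, the next period does not decrease $R$, by fact 2. If $R>8/5$, the next value exceeds $6/5$, by fact 1.

Consequently, $\operatorname{osc}(P)\ge\log(29/28)$ for every such starting point, including $P=\pi$. By symmetry of the draw, such a start has probability at least $1/7$. This proves (P2). ∎

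### A.4 Proof of Theorem 4

Now $\pi=s$, so $\ell_k(\pi)=0$ on $O$. The $\ell_k$ are smooth, and (3) and (10) remain valid. Put

$$G=I-A,\qquad a=\operatorname{tr}G,\qquad\sigma^2=\|G\|_{\mathrm F}^2,\qquad\beta=a-\sigma^2/2,$$

so that $J^*=\beta/a$. Angle brackets denote averages over the $N$ flows.

**Step 1: Moments of one epoch.** Let $\theta_i=e_{\phi_i}-\pi$ and $\Delta=P-\pi=\sum_ip_i\theta_i$. The $\theta_i$ are independent, bounded and centered, so $\mathrm E_p\|\Delta\|^r=O(H^{r/2})$ for $0<r\le4$. For $v\in\mathcal T$, we have $(\theta_i,v)_\pi=v_{\phi_i}/\pi_{\phi_i}$. Hence, $\theta_i$ has identity covariance with respect to $(\cdot,\cdot)_\pi$.

From $F^K(P)_k=P_k\xi_k$ we get $\xi_k=1-(G\Delta)_k/\pi_k+O(\|\Delta\|^2)$. By (P1), $\sum_k\pi_k(\xi_k-1)=-\sum_k\Delta_k(\xi_k-1)$. Expanding the logarithm therefore gives

$$\sum_k\pi_k\ell_k(P)=(\Delta,G\Delta)_\pi-\tfrac12\|G\Delta\|_\pi^2+O(\|\Delta\|^3).\tag{11}$$

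The quadratic part equals $\frac12(\|\Delta\|_\pi^2-\|A\Delta\|_\pi^2)$, so (3) shows that $A$ is a strict contraction. Thus $\sigma^2>0$ and $\beta=\frac12(\dim\mathcal T-\|A\|_{\mathrm F}^2)>0$, which gives $0<J^*<1$. Since $A$ is the $K$-th power of the contraction for $K=1$, we also get $J^*\to1/2$ as $K\to\infty$.

Write $\eta_i=\zeta_i-\mathrm E_p\zeta_i$ and $\varepsilon_i=\sqrt H(H+p_i)$. We claim that

$$\lambda\ge cH,\qquad\lambda=\beta H+O(H^{3/2}),\qquad\mathrm E_p\zeta_i=\lambda-ap_i+O(p_i\sqrt H),\tag{12}$$

$$\mathrm E_p\eta_i\eta_j=\sigma^2H\,\mathbf 1\{i=j\}+O(\varepsilon_i+\varepsilon_j).\tag{13}$$

The two statements about $\lambda$ follow from (3), (10) and (11). For the third, note that $P-P^i=p_i(\theta_i-\tilde\theta_i)$ with $\tilde\theta_i$ an independent copy of $\theta_i$. Replace the gradient of $\ell_{\phi_i}$ by its value at $\pi$. This gives

$$\mathrm E_p\zeta_i-\lambda=-p_i\mathrm E_p\big(\theta_i,G(\theta_i-\tilde\theta_i)\big)_\pi+O(p_i\sqrt H),$$

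and the expectation on the right is $a$.

For (13), resampling the phases of $i$ and $j$ inside $P$ changes $\mathrm E_p\zeta_i\zeta_j$ by $O((p_i+p_j)\sqrt H)$. For $i=j$, the result is $\mathrm E_p\sum_k\pi_k\ell_k^2=\sigma^2H+O(H^{3/2})$. For $i\ne j$, it is $\mathrm E_p(\sum_k\pi_k\ell_k)^2=O(H^2)$. Centering costs $O(\varepsilon_i)$, because $p_j\le\sqrt H$.

Below, we also use $|\zeta_i|\le B\|\Delta\|$, $H\ge1/N$ and $\langle\varepsilon\rangle\le2H^{3/2}$.

**Step 2: Stationary laws.** Let $u_i=Np_i$, so that $\langle u\rangle=1$ and $\langle u^2\rangle=NH$. We introduce comparison variables driven by the same noise:

$$v_i(0)=1,\qquad v_i'=\frac{v_i\,e^{\eta_i+\beta H}}{1+\beta Hv_i}.$$

Fix a sufficiently small constant $\gamma\in(0,1)$. By (12), $\mathrm E_pe^{-\gamma\zeta_i}\le1-\gamma\mathrm E_p\zeta_i+B\gamma^2H\le1-cH+Bp_i$. Since $\langle u^{1-\gamma}\rangle\le1$,

$$\mathrm E_p\langle u'^{-\gamma}\rangle\le(1-cH)\langle u^{-\gamma}\rangle+B/N.\tag{14}$$

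The same expansion gives

$$\mathrm E_pv_i'^{-\gamma}\le(1-cH)v_i^{-\gamma}+\beta Hv_i^{1-\gamma},\qquad\mathrm E_pv_i'^4\le v_i^4\,\frac{1+BH}{1+\beta Hv_i}.$$

The last fraction is at most $1-H/2$ once $v_i$ exceeds a constant. Hence, $Z=\langle u^{-\gamma}+v^{-\gamma}+v^4\rangle\ge1$ satisfies

$$\mathrm E_pZ'\le Z+H(B-cZ).\tag{15}$$

As $\langle u^{-\gamma}\rangle\ge1$, summing (14) over time bounds the long-run average of $\mathbb E[NH]$ by $B$. Summing (15) then does the same for $\mathbb E[NHZ]$.

For fixed $N$, the sublevel sets of $Z$ are compact subsets of the space of positive $(p,v)$, and the chain is Feller. Its time-averaged laws are therefore tight, and each limit point is stationary with $\mathbb E[NHZ]\le B$. The quantity averaged in Theorem 4 is bounded and continuous. It thus suffices to treat an arbitrary sequence of such stationary laws as $N\to\infty$.

From now on, $\mathbb E$ refers to these laws, and $\hat{\mathbb E}X=\mathbb E[NHX]$. Then $\hat{\mathbb E}Z\le B$, and $\mathbb EX\le\hat{\mathbb E}X$ for $X\ge0$. Also, $\log^4x\le B(x+x^{-\gamma})$ shows that $\langle\log^4u+\log^4v\rangle\le BZ$, so all logarithmic quantities below are integrable.

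**Step 3: Concentrated states are negligible.** Put $\tau_i=p_i/H$. Since $\sum_ip_i(e^{\zeta_i}-1)=0$, one epoch changes $\sum_ip_i\log p_i$ by

$$\sum_ip_i(e^{\zeta_i}-1)\log\tau_i+\sum_ip_i(\zeta_ie^{\zeta_i}-e^{\zeta_i}+1).$$

The second sum has conditional mean $O(H)$. By (12),

$$H(c-B\tau_i)\le\mathrm E_pe^{\zeta_i}-1\le H(B-a\tau_i).$$

We use the lower bound for $\tau_i<1$ and the upper bound for $\tau_i\ge1$. The mean change is then at most $H(B-c\Psi)$, where $\Psi=\sum_ip_i(\log(H/p_i))_+$. Stationarity gives $\hat{\mathbb E}\Psi\le B$.

Fix $\Lambda,h>0$. If $Z\le\Lambda$, Markov's inequality shows that at least a quarter of the flows satisfy $(4\Lambda)^{-1/\gamma}\le u_i\le2$. If also $H\ge h$, then $\Psi\ge\frac14(4\Lambda)^{-1/\gamma}\log(hN/2)$. Hence, $\limsup_N\hat{\mathbb E}\mathbf 1\{H\ge h\}\le B/\Lambda$.

As $\Lambda$ and $h$ are arbitrary, $\hat{\mathbb E}H^2\to0$. Hölder's inequality now yields

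$$\mathcal R:=\hat{\mathbb E}\big[\sqrt H\,Z^{3/4}\big]\to0.$$

By (12) and the stationarity of $\sum_i\log p_i$, we have $0=\beta\,\mathbb E[NH]-a+O(\mathcal R)$. Therefore,

$$\mathbb E[NH]\to1/J^*.\tag{16}$$

**Step 4: The comparison variables become Gamma distributed.** The increment of $\log v_i$ is $\eta_i+b_i$, where

$$b_i=\beta H-\log(1+\beta Hv_i)=\beta H(1-v_i)+O(H^2v_i^2),\qquad|b_i|\le\beta H(1+v_i).$$

Let $\mathcal L$ be the generator of two independent copies of the diffusion $dz=\beta(1-e^z)\,dt+\sigma\,dW$, with $W$ a Brownian motion. For $\varphi\in C_c^\infty(\mathbb R^2)$ and $i\ne j$, Taylor's formula and (13) show that $\varphi(\log v_i,\log v_j)$ has mean increment

$$H\,\mathcal L\varphi(\log v_i,\log v_j)+O\big(\varepsilon_i+\varepsilon_j+H^{3/2}(1+v_i+v_j)^3\big).$$

Let $\mu_N$ be the law of $(\log v_i,\log v_j)$ for a uniformly random pair $i\ne j$ under $\hat{\mathbb E}/\hat{\mathbb E}1$. These laws are tight. Averaging over pairs and using stationarity gives $\int\mathcal L\varphi\,d\mu_N=O(\mathcal R)\to0$.

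We apply Echeverría's theorem [18, Theorem 4.9.17]: if a diffusion generator $\mathcal L$ with continuous coefficients has a well-posed martingale problem on $C_c^\infty$, then every probability measure $\mu$ with $\int\mathcal L\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty$ is invariant.

Our diffusion has smooth coefficients, is elliptic and does not explode. Its unique invariant law is a product whose factors have density proportional to $\exp(\kappa(z-e^z))$, where $\kappa=2\beta/\sigma^2=J^*/(1-J^*)$. Under each factor, $e^z$ has law $\Gamma$.

Hence, $\mu_N$ converges to this product. Expanding the square shows that $\hat{\mathbb E}(\langle\psi(v)\rangle-\int\psi\,d\Gamma)^2\to0$ for every bounded continuous $\psi$. Together with $\hat{\mathbb E}\langle v^4\rangle\le B$, this gives

$$\hat{\mathbb E}\,|\langle v\rangle-1|\to0.\tag{17}$$

**Step 5: The shares follow the comparison variables.** Let $d_i=\log(u_i/v_i)$, so that $\langle d^4\rangle\le BZ$. The noise cancels in its increment, and (12) gives

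$$d_i'-d_i=\mathrm E_p\zeta_i-b_i=\beta Hv_i-ap_i+O(\varepsilon_i+H^2v_i^2).$$

Also, $|d_i'-d_i|\le B(p_i+H(1+v_i))$. We apply stationarity to $\sum_id_i^2$. The error terms are

$$\sum_i(d_i'-d_i)^2,\qquad\sum_i|d_i|(H^{3/2}+H^2v_i^2),\qquad\sqrt H\sum_i|d_i|p_i.$$

Each is $O(NH\cdot\sqrt H\,Z^{3/4})$, by the Cauchy–Schwarz inequality and $1/N\le H$. Consequently,

$$a\,\mathbb E\big\langle u\log(u/v)\big\rangle+\beta\,\hat{\mathbb E}\big\langle v\log(v/u)\big\rangle=O(\mathcal R)\to0.$$

We insert the inequality $x\log(x/y)\ge x-y+(\sqrt x-\sqrt y)^2$ into both terms. The linear parts vanish in the limit by (17) and $\langle u\rangle=1$. Hence, $\mathbb E\langle(\sqrt u-\sqrt v)^2\rangle\to0$, and Step 4 gives $\nu\to\Gamma$ in probability.

Finally, $\Gamma$ has second moment $1+1/\kappa=1/J^*$. Truncating $\langle u^2\rangle=NH$ shows that $\mathbb E(1/J^*-NH)_+\to0$. With (16), we obtain $\mathbb E|NH-1/J^*|\to0$. Since $|J-J^*|\le|NH-1/J^*|$, the theorem follows. ∎
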